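# Optimal Generalization Bounds for Adaptive Discrete Bottlenecks with Online Training and Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic vector quantization sends each representation through one of $N$ discrete bottlenecks. The generalization bound of Liu et al. (2022) for this method grows with the capacities of the bottlenecks, and it assumes iid inputs, fixed codebooks and a fixed router. We remove the capacity term and all three assumptions. The new bound has a closed form and is smaller than theirs for every $N\ge2$. We show that it is asymptotically optimal, including its leading constant, for every ratio between $N$ and the confidence term $\ln(1/\delta)$. Under the original assumptions a still smaller bound holds. We determine the best one to within an additive $O(n^{-1/2})$, uniformly in $N$ and $\delta$, wherever the original bound is nonvacuous.

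## 1 Introduction

Quantizing the messages exchanged between modules or agents restricts what the rest of a model can overfit (Liu et al., 2021). Liu et al. (2022) let a router choose, for each input, one of $N$ quantizers. Their Theorem 1 bounds the resulting generalization gap by a loss scale $\alpha$ times $\mathcal J_1+\mathcal J_2$, where

$$
\mathcal J_1=\sum_{t=1}^N\frac{|I_t|}{n}\sqrt{\frac{G_t\ln L_t+\ln(N/\delta)}{2n}},\qquad
\mathcal J_2=\mathbf 1\{N\ge2\}\sqrt{\frac{2N\ln2+2\ln(1/\delta)}{n}} .
$$

Here quantizer $t$ has $G_t$ factors and $L_t$ codes, and it receives $|I_t|$ of the $n$ examples.

That theorem treats the codebooks and the router as fixed and the examples as iid. In applications both components are trained, and in reinforcement learning the examples come from trajectories. The theorem also leaves open how large the gap can be. General results give the order $\sqrt{(N+\ln(1/\delta))/n}$, but not the optimal bound (Section 4).

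This paper makes three contributions.

- We prove a bound that does not depend on $G_t$ or $L_t$. It allows arbitrarily dependent inputs, with codebooks and router updated after every example.
- We construct a routing process that attains this bound up to a factor $1+o(1)$.
- For iid inputs and a fixed model, we identify the optimal bound at finite sample sizes, up to an additive $O(n^{-1/2})$.

## 2 Method

### 2.1 Communication discretization

Bottleneck $t\in[N]$ has codewords $Q^{(t)}_k$ for $k\le L_t^{G_t}$. An input $h$ has *label* $(t,k)$ if it is routed to bottleneck $t$ and mapped to $Q_k^{(t)}$. *Block* $k$ consists of the at most $N$ labels with second coordinate $k$. It corresponds to the set $S_k$ of Liu et al. (2022). Like their proof, we identify codewords with labels. Coinciding codewords are treated at the end of Appendix A.2.

For a nonnegative loss $\phi$ on labels, let $\phi_k^S$ equal $\phi$ on block $k$ and zero elsewhere. Put $\alpha=\max\phi_k^S$ and $\ell=\ln(1/\delta)$, where $0<\delta<1$.

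### 2.2 Dynamic bottlenecks trained online

In the *sequential setting*, $(\mathcal F_i)$ is a filtration and the label $\xi_i$ of example $i$ is $\mathcal F_i$-measurable. Nothing else is assumed. The law of the input, the codebooks and the router may all depend on the past, and the router may be random. We seek a radius $\varepsilon$ such that

$$
\frac1n\sum_{i=1}^n\mathbb E[\phi_k^S(\xi_i)\mid\mathcal F_{i-1}]\le\frac1n\sum_{i=1}^n\phi_k^S(\xi_i)+\alpha\varepsilon
\quad\text{for all }\phi\text{ and }k. \tag{1}
$$

In the *iid setting*, the inputs are iid and the whole quantizer $q$ is fixed. The left side of (1) is then $\mathbb E_h[\phi_k^S(q(h))]$. Theorem 1 of Liu et al. (2022) is this case of (1), with $\varepsilon=\mathcal J_1+\mathcal J_2$.

### 2.3 Bound tightness

For a label $j$ and a block $k$, define

$$
M_j=\sum_{i=1}^n\big(\Pr(\xi_i=j\mid\mathcal F_{i-1})-\mathbf 1\{\xi_i=j\}\big),\qquad D_k=\sum_t\big(M_{(t,k)}\big)_+ .
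$$

The worst loss is the indicator of $\{j:M_j>0\}$, so (1) is equivalent to $\max_kD_k\le n\varepsilon$.

Let $\varepsilon^*_{\rm seq}$ be the least $\varepsilon$ for which (1) has probability at least $1-\delta$ for every sequential process with $N$ bottlenecks of any sizes. Define $\varepsilon^*_{\rm iid}$ in the same way for the iid setting.

## 3 Theoretical analysis

We first treat the sequential setting. Let

$$
d(r)=\tfrac{1+r}2\ln(1+r)+\tfrac{1-r}2\ln(1-r).
$$

**Theorem 1.** *In the sequential setting, for all $n$, $N$ and $\delta$, inequality (1) holds with probability at least $1-\delta$ for*

$$
\varepsilon_{\rm seq}=\min_{0<r<1}\ \frac1r\sqrt{\frac{N\,d(r)+\ln\frac1{(1-r)\delta}}{2n}} .
$$

*Proof.* See Appendix A.2. ∎

Taking $r=1/2$ gives $\varepsilon_{\rm seq}\le\sqrt{2(0.131N+\ln2+\ell)/n}$. For $N\ge2$ this is less than $\mathcal J_2$ alone, so Theorem 1 implies the theorem of Liu et al. with $\mathcal J_1$ deleted. It also bypasses a faulty step in their proof, which applies Hoeffding's inequality with sample size $n$ to an average of $|I_t|$ terms.

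For $N=1$, their radius $\mathcal J_1$ extends to the sequential setting by Azuma's inequality and a union bound. One may then use the smaller of $\mathcal J_1$ and $\varepsilon_{\rm seq}$, which stays bounded as the capacity grows.

As an example, take the nine bottlenecks with $L\in\{16,64,256\}$ and $G\in\{1,2,4\}$, and let $\delta=0.05$. Depending on the routing, $\sqrt n(\mathcal J_1+\mathcal J_2)$ lies between $6.29$ and $8.00$. The choice $r=0.9$ gives $\sqrt n\,\varepsilon_{\rm seq}\le2.46$.

The next theorem shows that the leading term of Theorem 1 cannot be improved.

**Theorem 2.** *Along any sequence of parameters with $\delta\le1/2$, $N+\ell\to\infty$ and $(N+\ell)/n\to0$, we have $\varepsilon^*_{\rm seq}/\varepsilon_{\rm seq}\to1$.*

*Proof.* See Appendix A.3. ∎

If in addition $\ell/N\to z<\infty$, the optimal radius is therefore asymptotic to $\gamma(z)\sqrt{N/n}$, where

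$$
\gamma(z)=\inf_{0<r<1}\frac1r\sqrt{\frac{z+d(r)}2},\qquad\gamma(0)=\frac12 .
$$

The worst router spreads examples evenly over the bottlenecks still in use. It retires a bottleneck once its count is unusually high or low.

A fixed router cannot do this, so we now return to the iid setting. Let $\kappa(\theta)=e^\theta-1-\theta$ and, for $Y\sim{\rm Poi}(\mu)$, let

$$
\psi_{\lambda,\theta}(\mu)=\ln\mathbb E\exp\big(\lambda(\mu-Y)_++\theta(Y-\mu)\big).
$$

Call $(\lambda,\theta,s,\beta)\in\mathbb R^4$ *admissible* if

$$
\lambda\ge0,\qquad s\ge\kappa(\theta),\qquad s\ge\kappa(\theta-\lambda),\qquad
\psi_{\lambda,\theta}(\mu)\le s\mu+\beta\ \text{ for all }\mu\in[0,n].
$$

These constraints are convex, and they force $s,\beta\ge0$.

**Theorem 3.** *Define*

$$
\varepsilon_{\rm iid}=\inf\Big\{\frac{\ln(6/\delta)+ns+N\beta}{n\lambda}:\ (\lambda,\theta,s,\beta)\text{ admissible},\ \lambda>0\Big\}.
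$$

*(a) In the iid setting, (1) holds with probability at least $1-\delta$ for $\varepsilon=\varepsilon_{\rm iid}$.*

*(b) For every $A>0$ there is a constant $C_A$ such that, whenever $\delta\le1/2$ and $N+\ell\le An$,*

$$
\varepsilon_{\rm iid}-\frac{C_A}{\sqrt n}\le\varepsilon^*_{\rm iid}\le\varepsilon_{\rm iid}.
$$

*Proof.* See Appendices A.4 and A.5. ∎

The value $A=3$ covers every case with $\mathcal J_1+\mathcal J_2<1$, including those where $N$ or $\ell$ is proportional to $n$. The radius has order $\sqrt{(N+\ell)/n}$, whereas the error in (b) does not grow with $N$ or $\ell$.

Each admissible point gives a usable bound. One choice, made in Proposition 2, yields

$$
\varepsilon_{\rm iid}\le\sqrt{\frac N{2\pi n}}+\frac Nn+\sqrt{\frac{2\ln(6/\delta)}n}. \tag{2}
$$

Suppose $\ell\ll N\ll n$. The first term of (2) then dominates, and the uniform law on one block attains it. Since $\gamma(0)=1/2$, online training and dependence multiply the worst-case sample size by exactly $\pi/2$ in this limit.

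## 4 Related Work

**Discrete bottlenecks.** The closest work is Liu et al. (2022), which extends Liu et al. (2021). Kawaguchi et al. (2022) prove data-dependent bounds for fixed partitions and iid data, with a logarithmic dependence on the number of cells. Futami and Fujisawa (2025) bound a different quantity, the reconstruction gap of VQ-VAEs.

**Multinomial concentration.** The subsets of blocks form a class of VC dimension at most $N$. The iid order $\sqrt{(N+\ell)/n}$ therefore follows from Talagrand (1994), and we do not claim it as new.

With a single block, $D_1/n$ is the total variation error, for which there are two standard radii. One is the Bretagnolle–Huber–Carol radius $\sqrt{(N\ln2+\ell)/2n}$ (see Weissman et al., 2003). The other is the mean plus $\sqrt{\ell/2n}$ (Berend and Kontorovich, 2012). The worst mean is asymptotic to $\sqrt{N/2\pi n}$ for $1\ll N\ll n$ (see Kamath et al., 2015).

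The first radius corresponds to $r\to1$ in the definition of $\gamma$. It exceeds $\gamma(z)$ for every finite $z$, because $d'(r)\to\infty$. At $z=0.11$ both standard radii have constant above $0.633$. Theorem 1 gives $0.610$ with $r=0.85$, for any number of blocks and without independence.

Berend et al. (2014) study the large-deviation exponent of a fixed distribution. Mirakhmedov (2020) and Gupta and Price (2022) obtain tail asymptotics for additive statistics with many cells. For $N=1$, Kontorovich and Painsky (2025) and Cohen et al. (2026) give bounds that adapt to the distribution. These can be smaller on favorable distributions, whereas our results concern the optimal distribution-free radius.

**Dependent data and proof techniques.** Rakhlin et al. (2015) prove general uniform martingale laws, without sharp constants. Theorem 1 uses the PAC-Bayesian argument for martingales of Seldin et al. (2012), applied to a supremum as in Catoni and Giulini (2017). Our addition is a prior that switches off whole blocks, which removes the union over $k$ without losing the constant.

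The stopping rule behind Theorem 2 is that of Wald's sequential test, and both lower bounds use Cramér's change of measure. For functions monotone in a common direction, Proposition 1 follows from negative association (Dubhashi and Ranjan, 1998). We need the non-monotone case and prove it by Lindeberg replacement.

## 5 Conclusion

For the blockwise gap studied by Liu et al. (2022), the number of bottlenecks has a cost and their capacities do not. We determined that cost for fixed models and for models trained online on dependent data.

Two limits remain. Inequality (1) evaluates each example under the quantizer in force when it arrives, so it does not bound the risk of the final quantizer. Also, the sequential lower bound is asymptotic, while the iid one holds at finite sample sizes.

## A Theoretical Analysis

### A.1 Auxiliary Poisson bounds

**Proposition 1.** *Let $X$ be multinomial with parameters $n$ and $(p_j)$, and let $Y_j\sim{\rm Poi}(np_j)$. For any convex functions $f_j$ on $\{0,1,\dots\}$,*

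$$
\mathbb E\exp\sum_jf_j(X_j)\le\prod_j\mathbb E\,e^{f_j(Y_j)}.
$$

*Proof.* Put $F(x)=\exp\sum_jf_j(x_j)$. Fix $x$, and let $r_j=e^{f_j(x_j+1)-f_j(x_j)}$. By convexity, $F(x+y)\ge F(x)\prod_jr_j^{y_j}$ for every nonnegative integer vector $y$.

Let $Y'$ have independent ${\rm Poi}(p_j)$ coordinates, and let $X'$ be the $j$-th unit vector with probability $p_j$. Then

$$
\mathbb EF(x+Y')\ge F(x)\exp\Big(\sum_jp_jr_j-1\Big)\ge F(x)\sum_jp_jr_j=\mathbb EF(x+X').
$$

The vector $X$ is a sum of $n$ independent copies of $X'$. Replace them one at a time by independent copies of $Y'$. ∎

Write $\theta_+=\theta$, $\theta_-=\theta-\lambda$, and $g(\mu)=\mathbb E(\mu-Y)_+$ for $Y\sim{\rm Poi}(\mu)$.

**Proposition 2.** *Let $\lambda\ge0$ and $\bar\kappa=\max\{\kappa(\theta_+),\kappa(\theta_-)\}$. Then:*

*(i) $\mu\bar\kappa\le\psi_{\lambda,\theta}(\mu)\le\mu\bar\kappa+\ln2$.*

*(ii) $\psi_{\lambda,\theta}(\mu)\ge\lambda g(\mu)$ and $\psi_{\lambda,0}(\mu)\le\lambda g(\mu)+\lambda^2\mu/2$.*

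*(iii) $\bar\kappa\ge\lambda w+\ln(1-w+we^{-\lambda})$ for $w\in[0,1]$.*

*(iv) Inequality (2) holds.*

*Proof.* (i) The exponent in $\psi$ is the larger of $\theta_\pm(Y-\mu)$, and $\mathbb Ee^{\theta_\pm(Y-\mu)}=e^{\mu\kappa(\theta_\pm)}$.

(ii) The first claim is Jensen's inequality. For the second, let $U=(\mu-Y)_+-g(\mu)$ and $U'=\mu-Y-U$. Both are centered and nonincreasing in $Y$. Jensen's inequality and Chebyshev's association inequality give

$$
\mathbb Ee^{\lambda U}\le\mathbb Ee^{\lambda U}\,\mathbb Ee^{\lambda U'}\le\mathbb Ee^{\lambda(\mu-Y)}\le e^{\lambda^2\mu/2}.
$$

(iii) Apply $\ln y\le e^\theta y-1-\theta$ with $y=1-w+we^{-\lambda}$. This bounds the right side of (iii) by $(1-w)\kappa(\theta_+)+w\kappa(\theta_-)$.

(iv) Telescoping gives $g(\mu)=\mu\Pr(Y=\lfloor\mu\rfloor)$. By Stirling's bound, $g(\mu)\le\sqrt{\mu/2\pi}+1$. Put $\rho=n/N$ and use $\sqrt\mu\le(\mu+\rho)/(2\sqrt\rho)$. By (ii), the choice

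$$
\theta=0,\qquad s=\frac{\lambda^2}2+\frac\lambda{\sqrt{8\pi\rho}},\qquad\beta=\lambda\Big(1+\sqrt{\frac\rho{8\pi}}\Big)
$$

is admissible. Optimizing over $\lambda$ gives (2). ∎

### A.2 Proof of Theorem 1

We must show that $\max_kD_k\le n\varepsilon_{\rm seq}$ with probability at least $1-\delta$. Fix a minimizing $r$, and put

$$
B=Nd(r)+\ln\frac1{1-r}+\ell,\qquad\lambda=\sqrt{8B/n}.
$$

For a $\{0,1\}$-valued function $\sigma$ on labels, write

$$
\langle\sigma,M\rangle=\sum_j\sigma(j)M_j=\sum_{i=1}^n\big(\mathbb E[\sigma(\xi_i)\mid\mathcal F_{i-1}]-\sigma(\xi_i)\big).
$$

Hoeffding's lemma, applied conditionally at each step, gives $\mathbb Ee^{\lambda\langle\sigma,M\rangle}\le e^{n\lambda^2/8}$.

Define a prior $\pi$ on $\sigma$ under which the blocks are independent. With probability $r$, a block is identically zero. Otherwise it consists of independent fair bits. Every coordinate thus has mean $(1-r)/2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,

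$$
\ln\mathbb E_{\sigma\sim\pi}e^{\lambda\langle\sigma,M\rangle}\le n\lambda^2/8+\ell. \tag{3}
$$

Suppose (3) holds, and take any $k$. Let $\pi_k$ agree with $\pi$ outside block $k$. On block $k$, give it independent bits, with mean $(1+r)/2$ where $M_j>0$ and mean $(1-r)/2$ elsewhere. Since $\sum_jM_j=0$,

$$
\mathbb E_{\pi_k}\langle\sigma,M\rangle=\frac{1-r}2\sum_jM_j+rD_k=rD_k .
$$

On block $k$, the prior is at least $1-r$ times the uniform law. Each biased bit has divergence $d(r)$ from a fair bit. Hence ${\rm KL}(\pi_k\|\pi)\le Nd(r)+\ln\frac1{1-r}$.

The change-of-measure inequality $\mathbb E_{\pi_k}f\le{\rm KL}(\pi_k\|\pi)+\ln\mathbb E_\pi e^f$ now gives $\lambda rD_k\le B+n\lambda^2/8$. This says $D_k\le r^{-1}\sqrt{nB/2}=n\varepsilon_{\rm seq}$. The event (3) does not depend on $k$, which proves the theorem. ∎

*Coinciding codewords.* If a fixed quantizer has repeated codewords, the sets $S_k$ may overlap. In that case use the distinct vectors as labels and let $\pi$ be uniform. Obtain $\pi_k$ by forcing $\sigma=1$ on $\{j\in S_k:M_j>0\}$. The divergence is at most $N\ln2$, and the mean of $\langle\sigma,M\rangle$ is $\frac12\sum_{j\in S_k}(M_j)_+$. For $N\ge2$ the same argument gives the radius $\mathcal J_2$, so $\mathcal J_1$ is unnecessary here too.

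### A.3 Proof of Theorem 2

By Theorem 1, it suffices to show $\varepsilon^*_{\rm seq}\ge(1-o(1))\varepsilon_{\rm seq}$. We may prescribe the label process freely, by feeding a fixed quantizer inputs with the desired labels. Passing to subsequences, assume $\ell/N\to z\in[0,\infty]$.

Suppose $z=\infty$. Then $\ell\to\infty$, and taking $r$ near $1$ shows $\varepsilon_{\rm seq}\le(1+o(1))\sqrt{\ell/2n}$. Let the labels be iid and uniform on $\{(1,1),(1,2)\}$. Since $\ell=o(n)$, binomial moderate deviations give, for fixed $\eta\in(0,1)$,

$$
\ln\Pr\Big(D_1\ge(1-\eta)\sqrt{n\ell/2}\Big)=-(1+o(1))(1-\eta)^2\ell .
$$

This eventually exceeds $-\ell$, which settles the case.

From now on $z<\infty$. Then $N\to\infty$ and $\rho=n/N\to\infty$.

**Step 1: the target value.** For $v\ge0$ put

$$
m(v)=\frac{\tanh v}v,\qquad m(0)=1,\qquad\zeta(v)=\ln\cosh v-\frac{v^2m(v)}2 .
$$

We have $\zeta'(v)=(\sinh v\cosh v-v)/(2\cosh^2v)$, so $\zeta$ increases strictly from $0$ to $\infty$. Let $\zeta(v_*)=z$.

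Since $d(\tanh v)=v\tanh v-\ln\cosh v$, we have $z+d(\tanh v_*)=\frac12v_*\tanh v_*$. Take $r=\tanh v_*$ in Theorem 1, or let $r\downarrow0$ if $z=0$. This gives

$$
\limsup\sqrt\rho\,\varepsilon_{\rm seq}\le\frac1{2\sqrt{m(v_*)}}. \tag{4}
$$

Fix $v\in[0,v_*)$ if $z>0$, and $v=0$ if $z=0$. Fix $\eta\in(0,1)$ and set $c^2=\rho/(m(v)+\eta)$, so that $c\to\infty$.

**Step 2: the process.** Let $\Pi_1,\dots,\Pi_N$ be independent unit-rate Poisson processes. Put $W_t(u)=u-\Pi_t(u)$, and let $\tau_t$ be the first time that $|W_t|\ge c$. Then $c\le|W_t(\tau_t)|\le c+1$. Call $t$ *active* at time $u$ if $u\le\tau_t$, and let $K(u)$ be the number of active indices.

Let $u_1<\dots<u_T$ be the times at which an active process jumps. If process $t$ jumps at $u_i$, set $\xi_i=(t,1)$. For $i>T$, set $u_i=\infty$ and $\xi_i=(1,1)$. Let $\mathcal F_{i-1}$ be generated by $u_1,\dots,u_i$ and $\xi_1,\dots,\xi_{i-1}$.

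When $u_i<\infty$, the active set at $u_i$ is $\mathcal F_{i-1}$-measurable. All rates are equal, so $\xi_i$ is conditionally uniform on that set. When $u_i=\infty$, the label is conditionally deterministic and contributes nothing to $M$.

**Step 3: a good event.** Define

$$
V(u)=\sum_tW_t(u\wedge\tau_t)=\int_0^uK(u')\,du'-\#\{i:u_i\le u\},
$$

$$
E=\Big\{\Big|\frac{\sum_t\tau_t}{Nc^2}-m(v)\Big|\le\frac\eta2,\quad\sup_u|V(u)|\le\frac{\eta^2Nc}2\Big\}.
$$

On $E$, for large $c$, we have $T\le\sum_t\tau_t+N(c+1)\le n$. Therefore

$$
M_{(t,1)}=\sum_{i:\,u_i\le\tau_t}\frac1{K(u_i)}-\Pi_t(\tau_t)=W_t(\tau_t)-\int_{(0,\tau_t]}\frac{dV}K .
$$

The step function $1/K$ is nondecreasing. By summation by parts, the integral has absolute value at most $2\sup|V|/K(\tau_t)$.

At least $(1-\eta)N$ indices satisfy $K(\tau_t)\ge\eta N$, and for these $|M_{(t,1)}|\ge(1-\eta)c$. The numbers $M_{(t,1)}$ sum to zero, so on $E$,

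$$
D_1=\frac12\sum_t|M_{(t,1)}|\ge\frac{(1-\eta)^2Nc}2. \tag{5}
$$

**Step 4: its probability.** Define a tilted law by

$$
\frac{d\tilde P}{dP}=\prod_t\frac{e^{-v^2\tau_t/(2c^2)}}{Z_c},\qquad Z_c=\mathbb Ee^{-v^2\tau_1/(2c^2)}.
$$

The $N$ processes remain iid under $\tilde P$.

Let $B$ be a Brownian motion and $\tau$ its exit time from $(-1,1)$. The exit time is almost surely continuous at Brownian paths. By Donsker's theorem, the pair

$$
\big(W_1((c^2\,\cdot)\wedge\tau_1)/c,\ \tau_1/c^2\big)
$$

converges in law under $P$ to $(B(\cdot\wedge\tau),\tau)$. Optional stopping gives $\mathbb E\tau_1=\mathbb EW_1(\tau_1)^2$. Hence $\mathbb E\tau_1/c^2\to1=\mathbb E\tau$, and $\tau_1/c^2$ is uniformly integrable.

The tilt is bounded and continuous, so $Z_c\to\mathbb Ee^{-v^2\tau/2}=1/\cosh v$. Under $\tilde P$, the pair converges to the Brownian pair tilted by $e^{-v^2\tau/2}\cosh v$, and uniform integrability persists. The limit law is invariant under $B\mapsto-B$, so its mean path is zero. Differentiating the Laplace transform shows that its mean exit time is $m(v)$.

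The rescaled stopped paths are bounded, and the limit path is continuous. By Skorokhod's representation, each pair can be coupled to a copy of the limit so that their expected distance tends to zero, with the supremum norm on paths. Couple the $N$ pairs independently. Apply the law of large numbers to the limit copies, using the separable Banach space $C[0,\infty]$ for the paths. This gives $\tilde P(E)\to1$.

If $z=0$, then $\tilde P=P$, so eventually $P(E)>1/2\ge\delta$. If $z>0$, undoing the tilt gives

$$
P(E)\ge\tilde P(E)\,Z_c^N\,e^{Nv^2(m(v)-\eta/2)/2}=\exp\big(-N(\zeta(v)+v^2\eta/4+o(1))\big).
$$

Since $\zeta(v)<z$, this eventually exceeds $\delta$ when $\eta$ is small. In both cases (5) yields

$$
\liminf\sqrt\rho\,\varepsilon^*_{\rm seq}\ge\frac{(1-\eta)^2}{2\sqrt{m(v)+\eta}}.
$$

Let $\eta\to0$ and $v\to v_*$, and compare with (4). ∎

### A.4 Proof of Theorem 3(a)

Put $\ell'=\ln(6/\delta)>1$. Fix an admissible point with $\lambda>0$, and let $x=(\ell'+ns+N\beta)/\lambda$. We show that a block $k$ of probability $w$ satisfies

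$$
\Pr(D_k>x)\le6we^{-\ell'}=w\delta. \tag{6}
$$

Summing over $k$ and letting $x$ decrease to $n\varepsilon_{\rm iid}$ then proves (a). Blocks with $w=0$ can be ignored.

Let $X_t$ and $\mu_t$ be the counts and expected counts of the labels in the block. Let $X_0$ and $\mu_0=n(1-w)$ be those of its complement.

**Blocks with $w\ge1/6$.** The centered counts sum to zero, so

$$
\lambda D_k=\theta(X_0-\mu_0)+\sum_{t\ge1}\big[\lambda(\mu_t-X_t)_++\theta(X_t-\mu_t)\big].
$$

Proposition 1 gives

$$
\ln\mathbb Ee^{\lambda D_k}\le\mu_0\kappa(\theta)+\sum_{t\ge1}\psi_{\lambda,\theta}(\mu_t)\le ns+N\beta .
$$

By Markov's inequality, $\Pr(D_k>x)\le e^{-\ell'}$, which implies (6).

**Blocks with $0<w<1/6$.** Put $\bar g=\sum_{t\ge1}g(\mu_t)$ and $y=(\ell'+\mu_0s)/\lambda$. Proposition 2(ii) gives $\lambda\bar g\le nws+N\beta$, so $x\ge\bar g+y$. If $y\ge nw$, then $D_k\le nw\le x$ and there is nothing to prove.

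Otherwise $r=2y/\mu_0<2/5$. Proposition 2(iii), with parameter $1/2$, gives $s\ge\ln\cosh(\lambda/2)$. The function $d$ is the convex conjugate of $\ln\cosh$, and its power series gives $d(r)\le r^2/(2-2r^2)$. Hence

$$
\ell'=\mu_0\Big(\frac{\lambda r}2-s\Big)\le\mu_0\,d(r)\le\frac{5y^2}{2\mu_0},
$$

so $y^2\ge n\ell'/3$.

By Propositions 1 and 2(ii), $\ln\mathbb Ee^{uD_k}\le u\bar g+u^2nw/2$ for all $u\ge0$. Therefore

$$
\Pr(D_k>x)\le e^{-y^2/(2nw)}\le e^{-\ell'/(6w)}\le6we^{-\ell'}.
$$

The last step uses $e^{-\ell'(b-1)}\le1/b$ for $b=1/(6w)\ge1$. ∎

### A.5 Proof of Theorem 3(b)

Put $x=n\varepsilon_{\rm iid}-C_1\sqrt n$, where $C_1>0$ is chosen at the end. Below, $C$ denotes constants that depend only on $A$, and in particular not on $C_1$. It suffices to find a label distribution with

$$
\Pr(D_1\ge x-C\sqrt n)>\delta .
$$

We may assume $x>0$.

**Step 1: the optimal tilt.** We maximize $J=\lambda x-ns-N\beta$ over admissible points.

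By Proposition 2(i), the point $(\lambda,\ln\lambda,\lambda-\ln\lambda,\ln2)$ with $\lambda=e^{A+3}$ is admissible. It shows that $x\le(1-c)n$, where $c=e^{-A-3}$. The origin is admissible and has $J=0$. At any admissible point with $J\ge0$, Proposition 2(iii) gives

$$
\lambda(1-c)\ge s\ge\lambda(1-c/2)+\ln(c/2).
$$

Thus $\lambda\le C$, and then $s$, $\beta$ and $\theta$ are bounded too. So a maximizer exists. Fix one and write $\psi=\psi_{\lambda,\theta}$. The definition of $\varepsilon_{\rm iid}$ gives

$$
J\le\ln(6/\delta)-C_1\lambda\sqrt n, \tag{7}
$$

which is trivially true if $\lambda=0$.

We use the following form of John's (1948) multiplier rule. Consider a $C^1$ objective on $\mathbb R^4$ and constraints $f_a\le0$ indexed by a compact set, with $f_a$ and $\nabla f_a$ jointly continuous. Suppose that, at a maximizer, some direction has negative derivative for every $f_a$. Then the gradient of the objective is a nonnegative combination of at most four gradients of active constraints. Here $(1,0,2,2)$ is such a direction.

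Put $a_\pm=e^{\theta_\pm}$. Let $\tilde P_\mu$ be ${\rm Poi}(\mu)$ tilted by $e^{\lambda(\mu-y)_++\theta(y-\mu)}$. The rule gives at most four *types* $\mu_i\in[0,n]$, real weights $N_i>0$, and numbers $\nu_\pm\ge0$. Writing $\tilde{\mathbb E}_i$ for expectation under $\tilde P_{\mu_i}$, they satisfy

$$
\sum_iN_i=N,\qquad\sum_iN_i\mu_i+\nu_++\nu_-=n, \tag{8}
$$

$$
\sum_iN_i\tilde{\mathbb E}_i(Y-\mu_i)+\sum_\pm\nu_\pm(a_\pm-1)=0, \tag{9}
$$

$$
x':=\sum_iN_i\tilde{\mathbb E}_i(\mu_i-Y)_++\nu_-(1-a_-)\ge x,\qquad\lambda x'=\lambda x, \tag{10}
$$

$$
\sum_iN_i\psi(\mu_i)+\sum_\pm\nu_\pm\kappa(\theta_\pm)=ns+N\beta. \tag{11}
$$

Equations (8)–(10) are the $\beta$, $s$, $\theta$ and $\lambda$ coordinates of the rule. Equation (11) holds because the constraints involved are active.

If $\theta<0$, every tilt is strictly decreasing, so the left side of (9) is negative. If $\theta>\lambda$, it is positive. Hence $0\le\theta\le\lambda$. It follows that $a_-\le1\le a_+$, that $|a_\pm-1|\le C\lambda$, and that $\kappa(\theta_\pm)\le C\lambda^2$.

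**Step 2: the tilted laws.** Call $\{y<\mu\}$ the minus side and $\{y\ge\mu\}$ the plus side. On side $\pm$,

$$
\tilde P_\mu(y)=e^{\mu\kappa(\theta_\pm)-\psi(\mu)}\Pr({\rm Poi}(a_\pm\mu)=y). \tag{12}
$$

The prefactor is at most $1$ by Proposition 2(i).

Call type $i$ *small* if $\lambda^2\mu_i\le1$. For a small type, (12) and Proposition 2(i) give

$$
\tilde{\mathbb E}_i(Y-\mu_i)^2\le C(\mu_i+\lambda^2\mu_i^2)\le C\mu_i,\qquad\psi(\mu_i)\le C. \tag{13}
$$

Call the other types *large*. They satisfy $\mu_i\ge1/C$ and $N_i\le\lambda^2n$. For a large type, let $\pi_i^\pm>0$ be the tilted probabilities of the two sides, and let $\tilde{\mathbb E}_i^\pm$ denote the conditional expectations.

By (12), the conditional law is ${\rm Poi}(a_\pm\mu_i)$ conditioned on side $\pm$. Since $a_-\le1\le a_+$, that side is at least as likely under ${\rm Poi}(a_\pm\mu_i)$ as under ${\rm Poi}(\mu_i)$. The latter probability is at least $1/C$, because it tends to $1/2$ as $\mu\to\infty$ and is bounded below on compact subsets of $(0,\infty)$. This gives the first bound below, and summing (12) over a side gives the second:

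$$
\tilde{\mathbb E}_i^\pm(Y-a_\pm\mu_i)^2\le C\mu_i,\qquad\mu_i\kappa(\theta_\pm)\ge\psi(\mu_i)+\ln\pi_i^\pm. \tag{14}
$$

**Step 3: rounding.** Write each $z>0$ as $b+r$, with $b=\lceil z\rceil-1$ and $r\in(0,1]$.

- For a small type, write $N_i=b_i+r_i$. Create $b_i$ cells of mean $\mu_i$, and add $r_i\mu_i$ to $\nu_+$.
- For a large type, write $N_i\pi_i^\pm=b_i^\pm+r_i^\pm$. Create $b_i=b_i^++b_i^-$ cells of mean $\mu_i$, and add $r_i^\pm\mu_i$ to $\nu_\pm$.

By (8), this creates at most $N-1$ cells, which we call *ordinary*. Add a plus cell and a minus cell, whose means $\nu'_\pm$ are the updated values of $\nu_\pm$. All the means sum to $n$.

Assign distinct labels of block $1$ to the ordinary cells and the minus cell. Assign the label $(1,2)$ to the plus cell. Dividing the means by $n$ defines the label distribution.

**Step 4: change of measure.** Under $P_0$, let the cell counts be independent Poisson variables with these means. Under $\tilde P$, let them be independent, with law $\tilde P_{\mu_i}$ for an ordinary cell of type $i$ and laws ${\rm Poi}(a_\pm\nu'_\pm)$ for the other two.

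Index the ordinary cells by $j$, with means $\mu(j)$ and counts $Y_j$. Let $Y_-$ be the count of the minus cell and $T$ the total count. Put

$$
Z=\sum_j(\mu(j)-Y_j)_++\nu'_--Y_-,\qquad
\Psi=\sum_ib_i\psi(\mu_i)+\sum_\pm\nu'_\pm\kappa(\theta_\pm).
$$

Then $d\tilde P/dP_0=\exp(\lambda Z+\theta(T-n)-\Psi)$.

Put $\omega=1+\lambda\sqrt n$. For a large type, $\ln(1+N_i)\le2\omega$ and $\pi_i^\pm\ge r_i^\pm/N_i$. Hence $r_i^\pm\ln(1/\pi_i^\pm)\le C\omega$. Together with (11), (13) and (14), this gives

$$
\Psi\ge ns+N\beta-C\omega. \tag{15}
$$

Let $F$ be the event that each large type has exactly $b_i^-$ cells on the minus side. A binomial variable with $b$ trials and integer mean equals its mean with probability at least $1/(b+1)$. Since $\pi_i^\pm\ge b_i^\pm/N_i$ and $N_i-b_i\le2$,

$$
\tilde P(F)\ge\prod_{i\ {\rm large}}\frac{(b_i/N_i)^{b_i}}{b_i+1}\ge\prod_{i\ {\rm large}}\frac{e^{-2}}{1+N_i}\ge e^{-C\omega}.
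$$

Condition on any assignment of sides to the large-type cells that belongs to $F$. The counts stay independent. By (13) and (14), $Z$ and $T$ have conditional variance at most $Cn$. By (9) and (10), their conditional means satisfy

$$
x'-\mathbb EZ=\sum_{\rm small}r_i\tilde{\mathbb E}_i(\mu_i-Y)_++\sum_{\rm large}r_i^-\big(a_-\mu_i-\tilde{\mathbb E}_i^-Y\big),
$$

$$
\mathbb ET-n=\sum_{\rm small}r_i\big(a_+\mu_i-\tilde{\mathbb E}_iY\big)+\sum_{\rm large}\sum_\pm r_i^\pm\big(a_\pm\mu_i-\tilde{\mathbb E}_i^\pm Y\big).
$$

Each summand has absolute value at most $C\sqrt{\mu_i}\le C\sqrt n$. For small types this uses $\lambda\mu_i\le\sqrt{\mu_i}$. There are at most four types, so by Chebyshev's inequality the event

$$
E=\{|Z-x'|\le C\sqrt n,\ |T-n|\le C\sqrt n\}
$$

has $\tilde P(E)\ge\tilde P(F)/2$. On $E$ we have $\lambda Z+\theta(T-n)\le\lambda x+C\omega$. With (15), this gives $P_0(E)\ge e^{-J-C\omega}$.

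Under $P_0$, the counts are those of the first $T$ terms of an iid label sequence, where $T\sim{\rm Poi}(n)$ is independent of the sequence. Computing $D_1$ from the first $n$ terms gives $D_1\ge Z-|T-n|$. Hence, for a constant $C_2$ depending only on $A$,

$$
\Pr(D_1\ge x-C_2\sqrt n)\ge\exp\big(-J-C_2(1+\lambda\sqrt n)\big). \tag{16}
$$

**Step 5: conclusion.** Set $C_1=2C_2+2$. If $\lambda\sqrt n\ge1$, then by (7) the right side of (16) is at least $e^2\delta/6>\delta$, as required.

If $\lambda\sqrt n<1$, every type is small. For $u\in[0,1]$ put

$$
f(u)=\sum_iN_i\psi_{u\lambda,u\theta}(\mu_i)+\sum_\pm\nu_\pm\kappa(u\theta_\pm).
$$

By (9)–(11), we have $f(0)=0$, $f(1)=ns+N\beta$ and $f'(1)=\lambda x$.

The second derivative of $\psi_{u\lambda,u\theta}(\mu)$ in $u$ is a tilted variance of a quantity bounded in absolute value by $\lambda|Y-\mu|$. The moment bound in (13) also holds at $(u\lambda,u\theta)$. So $f''\le C\lambda^2n\le C$, and

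$$
J=f'(1)-f(1)=\int_0^1uf''(u)\,du\le C .
$$

The probability in (16) is therefore at least $1/C$.

Changing one example changes $D_1$ by at most $1$, so ${\rm Var}\,D_1\le n$ by the Efron–Stein inequality. Chebyshev's inequality now gives $\mathbb ED_1\ge x-C\sqrt n$. A second application, with a larger $C$, gives $\Pr(D_1\ge x-C\sqrt n)\ge3/4>\delta$. ∎
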